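# Compressive Detection by a Volume Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

A known signal in white Gaussian noise can be detected from a random orthogonal projection of the data. Davenport, Wakin, and Baraniuk showed that keeping $M$ of $N$ dimensions multiplies the signal-to-noise ratio by approximately $M/N$, with high probability. The difficulty of their theorem lies in a concentration inequality, which they quote from the Johnson-Lindenstrauss literature. In this report we prove the theorem, including that inequality, from one geometric observation: the points of the unit ball whose projections are too long lie in an ellipsoid of small volume, and so do those whose projections are too short. The argument needs no moment generating function, beta density, or isoperimetric inequality. It covers all dimensions and confidence levels, and gives the constant $\sqrt2$ in place of $\sqrt{12}$. We also derive the companion bounds for classification and estimation.

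## 1 Introduction

A sensor is often built before anyone knows which signal it will be asked to find. Random linear measurements suit this situation because they favor no direction. Their cost is that some of the signal's energy goes unmeasured, and one would like to know how much.

Davenport, Wakin, and Baraniuk [1] answered this question for random orthogonal projections from $\mathbb R^N$ to $\mathbb R^M$. Their detection theorem [1, Theorem 3.1], which we take as the main result of that paper, places the entire performance curve of the optimal detector between two explicit curves. Its proof has two parts. The first is a textbook calculation showing that performance depends only on the length of the projected signal. The second, which is cited rather than proved, is that this length is concentrated.

The simplest proof of the second part known to us is that of Dasgupta and Gupta [2]. It represents a random direction by a normalized Gaussian vector and optimizes an exponential moment bound for each tail. We replace this with the inclusion of one set in another. The only fact about volume that we need is that stretching a coordinate by a factor $r$ multiplies volume by $r$. The only analytic estimate needed for the detection theorem is $1+z\le e^z$. Our contribution is this proof; the concentration inequality itself is known.

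Section 2 gives the volume argument. Section 3 deduces the detection theorem and the classification bound, and Section 4 treats estimation. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Concentration of Measure and Ellipsoids

Let $1\le M\le N$. A *random orthoprojector* is a random $M\times N$ matrix $\Phi$ with orthonormal rows such that $\Phi U$ has the same distribution as $\Phi$ for every orthogonal matrix $U$. The construction in [1], Gram-Schmidt applied to independent standard Gaussian vectors, has this property because Gram-Schmidt commutes with orthogonal maps.

All norms are Euclidean and all logarithms are natural. For $w\ne0$, write

$$R(w):=\sqrt{\frac NM}\,\frac{\|\Phi w\|}{\|w\|}.$$

We want to show that $R(w)$ is close to $1$. A vector with $R(w)\ge r>1$ is unusually long in the $M$ measured directions, and hence unusually short in the others. This suggests covering such vectors by stretching the unit ball by $r$ in the measured directions and shrinking it in the rest. For $r<1$, stretching and shrinking change places.

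**Lemma 2.1** *Let $\Phi$ be an $M\times N$ random orthoprojector and fix $w\ne0$. Then $\Pr(R(w)\ge r)$ for $r>1$, and $\Pr(R(w)\le r)$ for $0<r<1$, are at most*

$$r^Me^{M(1-r^2)/2}. \tag{1}$$

**Proof:** If $M=N$ then $R(w)=1$, so assume $p:=M/N<1$. By invariance, the probability is the same for every $w\ne0$. We may therefore draw $w$ uniformly from the unit ball, independently of $\Phi$, and condition on $\Phi$. Choose orthonormal coordinates $w=(u,v)\in\mathbb R^M\times\mathbb R^{N-M}$ with $u=\Phi w$. Define $\rho>0$ by

$$\rho^2:=\exp\left(\frac{p(1-r^2)}{1-p}\right)\ \ge\ 1+\frac{p(1-r^2)}{1-p}=\frac{1-pr^2}{1-p}. \tag{2}$$

The affine function $f(b):=b/r^2+(1-b)/\rho^2$ satisfies $f(pr^2)\le1$ by (2). It is decreasing if $r>1$, since then $\rho<1$, and increasing if $r<1$, since then $\rho>1$. In either case, every $w$ in the unit ball that belongs to the tail in question satisfies

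$$\frac{\|u\|^2}{r^2}+\frac{\|v\|^2}{\rho^2}=\|w\|^2f\big(pR(w)^2\big)\le\|w\|^2f(pr^2)\le1.$$

These points thus lie in an ellipsoid with $M$ semiaxes of length $r$ and $N-M$ of length $\rho$. The ratio of its volume to that of the unit ball is $r^M\rho^{N-M}$, which equals (1). □

Since $r\le e^{r-1}$, the quantity (1) is at most $e^{-M(r-1)^2/2}$. Taking $r=1\pm t$ gives

$$\Pr\big(|R(w)-1|>t\big)\le2e^{-Mt^2/2}\qquad\text{for every }t>0, \tag{3}$$

where for $t\ge1$ the lower tail is empty. This is all the concentration that Section 3 requires.

For use in Section 4, we also recover the exact inequality quoted in [1, eq. (5)]. Put $r^2=1+\eta$ in (1), with $\eta=\pm\epsilon$, and apply the Taylor bound $\log(1+\eta)\le\eta-\eta^2/2+\eta^3/3$, valid for $\eta>-1$. This gives

$$\Pr\big(|R(w)^2-1|\ge\epsilon\big)\le2e^{-\frac M2(\epsilon^2/2-\epsilon^3/3)},\qquad0<\epsilon<1. \tag{4}$$

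## 3 Compressed Detection

### 3.1 The Matched Filter

We first recall the classical Neyman-Pearson calculation. Let $a\in\mathbb R^d$ be known and let $n\sim\mathcal N(0,\sigma^2I_d)$. From an observation $z$ we must decide between

$$\mathcal H_0:z=n\qquad\text{and}\qquad\mathcal H_1:z=a+n.$$

For $0<\alpha<1$, let $P_D(\alpha)$ be the largest detection probability among tests whose false alarm probability is at most $\alpha$. Let $Q(t)$ be the probability that a standard normal variable exceeds $t$.

Suppose $a\ne0$. The statistic $T=\langle z,a\rangle/(\sigma\|a\|)$ has distribution $\mathcal N(0,1)$ under $\mathcal H_0$ and $\mathcal N(\|a\|/\sigma,1)$ under $\mathcal H_1$. Hence the test $\varphi^*=\mathbf 1\{T>Q^{-1}(\alpha)\}$ has false alarm probability $\alpha$.

This test is optimal. The ratio of the two densities is $f_1/f_0=\exp\big((\langle z,a\rangle-\|a\|^2/2)/\sigma^2\big)$, which increases with $T$, so $\varphi^*=\mathbf 1\{f_1>\lambda f_0\}$ for some $\lambda>0$. Any test $\varphi$ with values in $[0,1]$ therefore satisfies $(\varphi^*-\varphi)(f_1-\lambda f_0)\ge0$. If its false alarm probability is at most $\alpha$, integration gives $\int(\varphi^*-\varphi)f_1\ge0$. Consequently

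$$P_D(\alpha)=Q\left(Q^{-1}(\alpha)-\frac{\|a\|}{\sigma}\right). \tag{5}$$

If $a=0$, the hypotheses coincide and $P_D(\alpha)=\alpha$, so (5) still holds.

### 3.2 Detection from a Random Projection

Now fix $s\in\mathbb R^N$, let $n\sim\mathcal N(0,\sigma^2I_N)$ be independent of $\Phi$, and put $\mathrm{SNR}:=\|s\|^2/\sigma^2$. The detector knows $s$ and $\Phi$ and must decide between

$$\widetilde{\mathcal H}_0:y=\Phi n\qquad\text{and}\qquad\widetilde{\mathcal H}_1:y=\Phi(s+n).$$

Its optimal detection probability $P_D(\alpha)$ now depends on $\Phi$.

**Theorem 3.1** *Let $\Phi$ be an $M\times N$ random orthoprojector, let $0<\delta<1$, and put $\epsilon=\sqrt{2\log(2/\delta)/M}$. With probability at least $1-\delta$, simultaneously for all $0<\alpha<1$,*

$$Q\left(Q^{-1}(\alpha)-(1-\epsilon)\sqrt{\tfrac MN}\sqrt{\mathrm{SNR}}\right)\le P_D(\alpha)\le Q\left(Q^{-1}(\alpha)-(1+\epsilon)\sqrt{\tfrac MN}\sqrt{\mathrm{SNR}}\right). \tag{6}$$

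**Proof:** If $s=0$, all three terms equal $\alpha$. Otherwise, condition on $\Phi$. Since $\Phi\Phi^T=I_M$, we have $\Phi n\sim\mathcal N(0,\sigma^2I_M)$, and (5) with $a=\Phi s$ reads

$$P_D(\alpha)=Q\left(Q^{-1}(\alpha)-R(s)\sqrt{\tfrac MN}\sqrt{\mathrm{SNR}}\right).$$

The right-hand side increases with $R(s)$. By (3), $|R(s)-1|\le\epsilon$ with probability at least $1-\delta$. □

The statement in [1] asks for (6) with some $\epsilon<\sqrt{12\log(2/\delta)/M}$. Our $\epsilon$ is smaller than that threshold by a factor of $\sqrt6$. We have therefore proved the theorem at full strength, with no condition relating $M$ to $\delta$.

### 3.3 Classification

When one of several equally likely signals is present, the optimal classifier selects the projected candidate nearest to the observation. The corresponding result of [1] controls the distances from a fixed vector to all the candidates at once.

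**Theorem 3.2** *Let $\Phi$ be an $M\times N$ random orthoprojector. Fix $x\in\mathbb R^N$, a finite nonempty set $S\subset\mathbb R^N$, and $0<\delta<1$. Put $t=\sqrt{2\log(2|S|/\delta)/M}$ and $\epsilon=2t+t^2$. With probability at least $1-\delta$, every $s\in S$ satisfies*

$$(1-\epsilon)\frac MN\|x-s\|^2\le\|\Phi(x-s)\|^2\le(1+\epsilon)\frac MN\|x-s\|^2.$$

**Proof:** The case $s=x$ is trivial. By (3) and the union bound, with probability at least $1-\delta$ we have $|R(x-s)-1|\le t$ for all other $s\in S$. This implies $|R(x-s)^2-1|\le2t+t^2$. □

The tolerance in [1, Theorem 3.2] is $\sqrt6\,t$. It is obtained from (4), which requires a tolerance below $1$. Throughout that range, $\epsilon<(2+1/\sqrt6)\,t<\sqrt6\,t$, so the original bound follows. We show at the end of Section 4 that the original bound cannot hold without some restriction on the range.

## 4 Compressed Estimation

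We turn to estimating $\langle x,s\rangle$ by $\frac NM\langle\Phi x,\Phi s\rangle$. The estimation theorem of [1] takes (4) as its hypothesis on $\Phi$. Section 2 verifies that hypothesis for orthoprojectors. The remaining step is the standard polarization argument (see, for example, [3]), for which we claim no novelty.

**Theorem 4.1** *Let $\Phi$ be a random orthoprojector, or any random $M\times N$ matrix satisfying (4) for every $w\ne0$. Fix $x\in\mathbb R^N$, a finite nonempty set $S\subset\mathbb R^N$, and $0<\delta<1$. Suppose that $\epsilon:=\sqrt{12\log(4|S|/\delta)/M}<1$. With probability at least $1-\delta$, every $s\in S$ satisfies*

$$\left|\frac NM\langle\Phi x,\Phi s\rangle-\langle x,s\rangle\right|\le\epsilon\,\|x\|\,\|s\|.$$

**Proof:** Zero vectors give no error, so by homogeneity we may assume that $x$ and all $s\in S$ are unit vectors. Let $D(w):=\frac NM\|\Phi w\|^2-\|w\|^2$. Since $\epsilon^2/2-\epsilon^3/3\ge\epsilon^2/6$, inequality (4) gives, for each fixed $w$,

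$$\Pr\big(|D(w)|>\epsilon\|w\|^2\big)\le2e^{-M\epsilon^2/12}=\frac{\delta}{2|S|}.$$

Apply this to the vectors $x\pm s$. With probability at least $1-\delta$, every $s\in S$ then satisfies

$$\left|\frac NM\langle\Phi x,\Phi s\rangle-\langle x,s\rangle\right|=\frac{|D(x+s)-D(x-s)|}{4}\le\epsilon\,\frac{\|x+s\|^2+\|x-s\|^2}{4}=\epsilon.\qquad\square$$

In [1, Theorem 4.1] the error coefficient is $\kappa_\delta/\sqrt M$, where $\kappa_\delta=2\sqrt{12\log((4|S|+2)/\delta)}$. This is more than twice our $\epsilon$. The proof there applies (4) at tolerance $\kappa_\delta/(2\sqrt M)$, so it implicitly assumes that this number is below $1$. Our condition $\epsilon<1$ is weaker.

Some such condition is necessary. Take an orthoprojector with $M=2$, a unit vector $x$, and $S=\{x\}$. Then $R(x)^2$ is distributed as $N(g_1^2+g_2^2)/(2\|g\|^2)$ for a standard Gaussian vector $g\in\mathbb R^N$. As $N\to\infty$, this converges in distribution to an exponential variable of mean $1$. The probability that the error exceeds $\kappa_\delta/\sqrt2$ therefore tends to

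$$\exp\left(-1-\sqrt{24\log(6/\delta)}\right),$$

which is greater than $\delta$ for small $\delta$. With $S=\{0\}$, the same limit rules out an unrestricted reading of [1, Theorem 3.2].

## 5 Related Work

Concentration of the length of a random projection is the central step in the lemma of Johnson and Lindenstrauss [4], who derived it from spherical isoperimetry. One can instead use the fact that $\|\Phi w\|^2/\|w\|^2$ has a beta distribution and estimate its tails. See Frankl and Maehara [5] and Burr, Gao, and Knoll [6] for this approach, and Henzi and Dümbgen [7] for sharper beta inequalities than are needed here. Proofs for matrices with independent entries or columns, such as [8, 9], concern different distributions and do not directly give Theorem 3.1.

The closest result is Lemma 2.2 of Dasgupta and Gupta [2], which contains the bound (1). The improved constant in Theorem 3.1 can thus also be extracted from their work. Their proof remains the standard elementary one and is followed in the recent text [10]. It writes a uniform direction as a normalized Gaussian vector and converts the tail event into an inequality between two chi-squared variables. It then applies Markov's inequality to an exponential, evaluates the Gaussian moment generating function on its domain of finiteness, and minimizes over the free parameter. The other tail requires a parallel calculation.

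In Lemma 2.1, these steps are replaced by checking the value at one point and the slope of an affine function. Nothing is lost in the bound. When $p<1$ and $pr^2<1$, choosing $\rho^2=(1-pr^2)/(1-p)$ in our proof gives

$$r^M\left(\frac{1-pr^2}{1-p}\right)^{(N-M)/2},$$

which is exactly the optimized bound of [2]. The agreement is natural, since both a Gaussian integral and the volume of an ellipsoid are given by a determinant.

The closest method is the estimate for spherical caps in Ball's lectures [11, Lecture 2]; see also Tkocz [12]. There the measure of a cap is written as the relative volume of the cone over it, and the cone is enclosed in a smaller, translated ball. We owe the idea of enclosing the cone to that argument. A centered ellipsoid allows it to handle projections of every rank and both tails. We are not aware of an earlier proof of (1) in this form.

## 6 Conclusion

The compressive detection theorem follows from the matched filter calculation and the volume of an ellipsoid. The same volume comparison supplies the concentration needed for classification and for estimation with orthoprojectors. The argument relies on rotational invariance, so it does not verify hypothesis (4) for discrete ensembles such as random sign matrices. For those, the moment methods of [8] remain available.
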